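\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Kr}{Kr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\dist}{dist}

\title{Non-Asymptotic Characteristic Times\\ for Bandit Identification}
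\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The characteristic time of a bandit identification problem gives the optimal sample complexity on a fixed instance when the error level $\delta$ vanishes. It does not say what one algorithm can achieve on all instances at a given $\delta$. We answer this question, to first order, for arbitrary structured problems with finitely many arms and a unique correct answer: an assignment of sample counts to instances is achievable if and only if it satisfies a Kraft inequality. For Gaussian best arm, top-$k$, ranking, linear and combinatorial identification, this yields an explicit characteristic time $T(\mu,\delta)$. Two consequences follow. First, when all gaps shrink at a fixed $\delta$, identifying the best of $K$ arms costs $8(1-\frac{K\delta}{K-1})\Delta_{\max}^{-2}\log\log\Delta_{\max}^{-1}$ samples, where $\Delta_{\max}$ is the \emph{largest} gap. This extends Farrell's theorem from two arms to $K$. Second, no sampling rule that ignores $\delta$, as Top Two rules do, is optimal at all error levels, and we determine the exact price of ignoring it.
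\end{abstract}

\section{Introduction}

An experimenter who can sample from several unknown distributions (``arms'') often has one question about their means: which is the largest, which $k$ are the largest, or how they are ordered. In the fixed-confidence setting, the answer must be wrong with probability at most $\delta$, and the aim is to use few samples. The best studied case is best arm identification (BAI).

A sharp theory exists when the instance is fixed and $\delta\to0$ \cite{Chernoff59,GK16}. Jourdan and Degenne \cite{JD23} argue that this is not enough. They analyze a Top Two algorithm, TTUCB, at every error level, and compare algorithms in two regimes: vanishing $\delta$, and vanishing gaps at a fixed $\delta$. The first regime has an exact benchmark. For more than two arms, the second one has none.

We provide a benchmark that covers both regimes and everything between them. It comes from a description of all the sample complexities that a single algorithm can have.

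\subsection{Setting and related work}

There are $K\ge2$ arms from a single-parameter exponential family. Their means lie in a closed interval $I$ on which the variance stays in $[1/\kappa,\kappa]$. Gaussian arms with unit variance correspond to $I=\R$ and $\kappa=1$. An \emph{identification problem} is a set of instances $\cM\subseteq I^K$ with a map $i^\star$ from $\cM$ to a finite set of answers $\cZ$.

Let $\Alt(\mu)$ be the closure of $\{\lambda\in\cM : i^\star(\lambda)\ne i^\star(\mu)\}$. Distances are measured in the supremum norm $\|\cdot\|$. The \emph{margin} and the \emph{scale} of $\mu$ are
\[
\Delta(\mu):=\min\{1,\dist(\mu,\Alt(\mu))\},\qquad s(\mu):=\lceil\log_2(1/\Delta(\mu))\rceil .
\]
Our only assumption on the problem is that $\Delta(\mu)>0$ on $\cM$.

An algorithm pulls arms sequentially, stops after $\tau_\delta$ pulls and recommends $\hat\imath\in\cZ$. It is \emph{$\delta$-correct} if $\bP_\mu(\tau_\delta<\infty,\ \hat\imath\neq i^\star(\mu))\le\delta$ for all $\mu\in\cM$. For an allocation $N\in\R_+^K$ we write
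\[
|N|:=\sum_i N_i,\qquad D_N(\mu,\lambda):=\sum_i N_i\KL(\mu_i,\lambda_i),\qquad D_N(\mu,A):=\inf_{\lambda\in A}D_N(\mu,\lambda).
\]
A scalar added to an allocation is added to each coordinate. Let $\bar N(\mu)$ be the vector of expected numbers of pulls, so that $|\bar N(\mu)|=\bE_\mu[\tau_\delta]$. The usual characteristic time is $T^\star(\mu):=\inf\{|N| : D_N(\mu,\Alt(\mu))\ge1\}$.

\begin{lemma}[\cite{KCG16,GK16}]\label{lem:com}
Let $\bE_\mu[\tau_\delta]<\infty$ and $\lambda\in I^K$. For any event $\cE\subseteq\{\tau_\delta<\infty\}$ determined at time $\tau_\delta$,
\[
D_{\bar N(\mu)}(\mu,\lambda)\ge\kl(\bP_\mu(\cE),\bP_\lambda(\cE))\ge\bP_\mu(\cE)\log(1/\bP_\lambda(\cE))-\log2 ,
\]
where $\kl$ is the binary relative entropy. A $\delta$-correct algorithm has $\bE_\mu[\tau_\delta]\ge T^\star(\mu)\log(1/(2.4\delta))$.
\end{lemma}

The algorithm need not stop under $\lambda$: apply the inequality at time $\min\{\tau_\delta,n\}$ and let $n\to\infty$.

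\paragraph{Related work}
As $\delta\to0$, the bound $T^\star(\mu)\log(1/\delta)$ is attained by Track-and-Stop \cite{GK16}, and by game-based and Frank-Wolfe methods for structured problems \cite{DKM19,WTP21}. Top Two algorithms \cite{Russo16} attain it for BAI when their proportions are adaptive \cite{You23,BJA24}. Non-asymptotic bounds for Top Two rules are given in \cite{JD23,ND26}. All these sampling rules are \emph{anytime}: they do not use $\delta$.

For vanishing gaps, Farrell \cite{Farrell64} found the exact constant in front of $\Delta^{-2}\log\log\Delta^{-1}$ for testing the sign of one mean, which covers two arms; see also \cite{RS74}. For $K$ arms, bounds with iterated logarithms were proved in \cite{KKS13,JMNB14,CL15,CLQ17}. The best known ones are due to Aronow, Kallus and Lopatto \cite{AKL26} and to Yao, Zhao and Zhou \cite{YZZ26}, who settled the gap-entropy conjecture. Their algorithms are instance-optimal up to universal constants and an additive term $\Delta_{\min}^{-2}\log\log\Delta_{\min}^{-1}$ in the smallest gap. These results are uniform in $K$, whereas our remainder terms depend on $K$.

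We use two earlier ideas. The first is to compare disjoint stopping events under a common instance with ties. Chen and Li \cite{CL15} did so for the sign problem, and \cite{CLQ17,AKL26,YZZ26} obtained from it Kraft-type inequalities over the gap groups of a BAI instance, with constant factors in the exponents. The second is to estimate first and then verify with fresh samples \cite{KS63,Karnin16}.

\paragraph{Shortcomings of the characteristic time}
Lemma~\ref{lem:com} lets each instance $\mu$ spend the whole error budget $\delta$ of an alternative $\lambda$. A single algorithm must share that budget among all instances. The sharing has no effect on a fixed instance as $\delta\to0$. At a fixed $\delta$, it changes both the leading term and the optimal allocation.

\subsection{Contributions}

Our main result says exactly how the budget must be shared. Each alternative has to split $\delta$ among the scales, and instances of the same scale can reuse the same share. This condition is necessary and sufficient (Theorem~\ref{thm:main}), up to a factor arbitrarily close to $1-2\delta$ and a $\delta$-independent term of order $\Delta(\mu)^{-2}$.

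For Gaussian problems with a linear objective, we derive from it a convex program $T(\mu,\delta)$. One algorithm attains it on all instances, and no algorithm improves on it on typical instances (Theorem~\ref{thm:T}). It contains $T^\star(\mu)\log(1/\delta)$ and a multi-armed version of Farrell's theorem (Corollary~\ref{cor:farrell}) as limiting cases.

Finally, we turn to the goal of \cite{JD23}, a single sampling rule that is good for every $\delta$. The best possible ratio to $T(\mu,\delta)$ is the value of a deterministic optimization problem. It is at most $2$, and it can exceed $1$ with three arms (Theorem~\ref{thm:anytime}).

\section{Estimate-and-Follow algorithm}

The input of our algorithm is a plan that says how many samples to take on each instance.

\begin{definition}
A \emph{design} $N$ assigns an allocation $N(\mu)\in\R_+^K$ to each $\mu$ in a subset of $\cM$, its domain. Its \emph{Kraft sum} is
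\[
\Kr(N):=\sup_{\lambda\in I^K}\ \sum_{s\ge0}\ \sup\left\{e^{-D_{N(\mu)}(\mu,\lambda)} : s(\mu)=s,\ \lambda\in\Alt(\mu)\right\},
\]
where $\mu$ ranges over the domain and $\sup\emptyset=0$. A family of designs $(N_\delta)$, indexed by a set of error levels, is \emph{nested} if the designs have the same domain and $N_\delta\le N_{\delta'}$ coordinatewise whenever $\delta\ge\delta'$.
\end{definition}

Replacing the sum over $s$ by a supremum turns $\Kr(N)\le\delta$ into the constraint that defines $T^\star(\mu)\log(1/\delta)$.

\paragraph{Sampling rule}
Take a nested family, possibly with a single member, and $\eta\in(0,1/8]$. Set
\begin{equation}\label{eq:constants}
\chi:=4K/\eta,\qquad \gamma:=\eta/(4\kappa^2\chi),\qquad B:=512K\kappa/(\gamma^2\eta).
\end{equation}
Let $\cQ$ be a dense sequence in the domain. For $\nu\in\cQ$, the points $N_\delta(\nu)$ are totally ordered. By linear interpolation, they lie on a continuous non-decreasing path $(x_\nu(h))_{h\ge0}$ in $\R_+^K$ with $|x_\nu(h)|=h$. The \emph{schedule} of $\nu$ is
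\begin{equation}\label{eq:schedule}
n_\nu(h):=\left\lceil\frac{x_\nu(h)+\eta h/K+B\Delta(\nu)^{-2}}{1-\eta}\right\rceil ,
\end{equation}
rounded coordinatewise. Its successive values differ by at most one in each coordinate. Estimate-and-Follow (EaF, Algorithm~\ref{algo}) selects a candidate $\nu$ and follows its schedule for as long as the new observations agree with $\nu$.

\begin{algorithm}[ht]
\caption{EaF}\label{algo}
\begin{algorithmic}
\FOR{stage $t=0,1,2,\dots$}
\STATE Pull each arm $2^t$ times, and let $\hat\mu^t$ be the empirical means of these pulls;
\STATE Let $\nu$ be the first point of $\cQ$ with $2^t\Delta(\nu)^2\ge B$ and $\|\nu-\hat\mu^t\|\le\gamma\Delta(\nu)/4$. If there is none, go to the next stage;
\STATE Start a \emph{run} with no samples;
\FOR{each successive value $n$ of $h\mapsto n_\nu(h)$}
\STATE Pull arms until the counts of the run equal $n$, and let $\bar X$ be the empirical means of the run;
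\STATE \emph{Check} that $\|\bar X-\nu\|\le\gamma\Delta(\nu)$. If not, abandon the run and go to the next stage;
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Stopping and recommendation rules}
At level $\delta$, we stop the first time a run passes its check at the value $n_\nu(|N_\delta(\nu)|)$, and we recommend $i^\star(\nu)$. The sampling rule is the same for all levels of the family.

\paragraph{Computational cost}
EaF serves to establish what is statistically possible. We make no claim on its running time.

\subsection{Achievable sample complexities}

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there is $C=C(K,\kappa,\eta)$ such that the following holds for every identification problem and every $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $2\delta+\eta<1$. For any $\delta$-correct algorithm, the design
\[
N(\mu)=\frac{\bar N(\mu)+\eta\,\bE_\mu[\tau_\delta]/K+C\Delta(\mu)^{-2}}{1-2\delta-\eta},
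\]
defined wherever $\bE_\mu[\tau_\delta]<\infty$, satisfies $\Kr(N)\le\delta$.
\item[(b)] For any design with $\Kr(N)\le\delta$, there is a $\delta$-correct algorithm such that, on the domain of $N$,
\[
\bE_\mu[\tau_\delta]\le(1+\eta)|N(\mu)|+C\Delta(\mu)^{-2}.
\]
\end{enumerate}
\end{theorem}

No convexity or regularity is required of the problem or of the design. The factor $1-2\delta$ cannot be improved in general, as Corollary~\ref{cor:farrell} shows for problems with two answers. Part (b) is deduced from the guarantee of EaF.

\begin{theorem}\label{thm:eaf}
Let $(N_\delta)$ be nested, with $\Kr(N_\delta)\le\delta$ for each level $\delta$, and let $\eta\le1/8$. For each level, EaF is $\delta$-correct. On the domain, with $C=C(K,\kappa,\eta)$,
\[
\bE_\mu[\tau_\delta]\le(1+6\eta)\sup\{|N_\delta(\nu)| : \|\nu-\mu\|\le\eta\Delta(\mu)\}+C\Delta(\mu)^{-2}.
\]
\end{theorem}

\subsection{Characteristic time at a given error level}

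From now on, the arms are Gaussian with unit variance. A \emph{linear problem} is given by a subspace $\cV\subseteq\R^K$ and a finite set $\cZ\subset\R^K$ with $|\cZ|\ge2$. The instances are the $\mu\in\cV$ for which $z\mapsto\langle z,\mu\rangle$ has a unique maximizer over $\cZ$, and the answer is this maximizer. We assume that each $z\in\cZ$ is the answer of some instance. This is the transductive model of \cite{Fiez19}. It includes BAI, top-$k$, ranking, thresholding, and linear and combinatorial bandits.

The \emph{cell} $P_z$ is the closed convex cone of all $\lambda\in\cV$ at which $z$ is a maximizer. A \emph{face} is a set $F_S=\bigcap_{z\in S}P_z$ with $|S|\ge2$, and $\cF$ is the set of faces. The smallest face, $F_\star:=F_\cZ$, is a linear subspace. Let $d_F(\mu):=\min\{1,\dist(\mu,F)\}$ and $d_\emptyset(\mu):=1$, and define
\[
d_F^-(\mu):=\min_{G\in\cF\cup\{\emptyset\},\ G\subsetneq F}d_G(\mu),\qquad
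\ell_F(\mu):=\log\left(1+\log\frac{d_F^-(\mu)}{d_F(\mu)}\right).
\]
The \emph{characteristic time at level $\delta$} is
\begin{equation}\label{eq:T}
T(\mu,\delta):=\min_{N\in\cN(\mu,\log(1/\delta))}|N|,\qquad
\cN(\mu,L):=\{N\in\R_+^K : D_N(\mu,F)\ge L+\ell_F(\mu)\ \ \forall F\in\cF\}.
\end{equation}
Without the terms $\ell_F$, this convex program has value $T^\star(\mu)\log(1/\delta)$.

A lower bound of $T(\mu,\delta)$ cannot hold at every instance. Indeed, Theorem~\ref{thm:main}(b) lets us favor any one instance chosen in advance. We therefore consider instances that approach the faces at random speeds. A \emph{degenerating law} is specified by:
\begin{itemize}
\item a chain $F_0\subsetneq\dots\subsetneq F_J$ with $J\ge1$, in which $F_J$ is a cell and the other sets are faces;
\item for each $j$, a closed ball $U_j$ of $\operatorname{span}F_j$ contained in the relative interior of $F_j$;
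\item numbers $m_1,\dots,m_J\ge1$.
\end{itemize}
Draw independently $v_j$ uniform on $U_j$ and $u_j$ uniform on $[m_j,2m_j]$, and set
\begin{equation}\label{eq:law}
\mu=\sum_{j=0}^J\sigma_jv_j,\qquad \sigma_0=1,\quad\sigma_j=e^{-(u_1+\dots+u_j)}.
\end{equation}
For BAI with $J=1$ and $F_0=F_\star$, this multiplies all gaps by one small random factor.

\begin{theorem}\label{thm:T}
Consider a linear problem and $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] There is $C=C(K,|\cZ|,\eta)$ such that, for every $\delta\in(0,1)$, some $\delta$-correct algorithm satisfies
\[
\bE_\mu[\tau_\delta]\le(1+\eta)T(\mu,\delta)+C\Delta(\mu)^{-2}\qquad\text{for all }\mu\in\cM .
\]
\item[(b)] For every $\delta$-correct algorithm, an instance drawn from a degenerating law satisfies
\[
\bE_\mu[\tau_\delta]\ge(1-2\delta-\eta)T(\mu,\delta)-C\Delta(\mu)^{-2}
\]
with probability at least $1-\eta$. Here $C$ depends on the problem, the chain, the balls and $\eta$. It does not depend on $\delta$, on $(m_j)$ or on the algorithm.
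\end{enumerate}
\end{theorem}

\paragraph{Best arm identification}
Sort the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. Let $\Delta_k=\mu_1-\mu_k$, assume that $\Delta_K\le2$, and put $\Delta_{K+1}=2$. Since $\dist(\mu,F_S)=\max_{k\in S}\Delta_k/2$, we have $\ell_{F_S}=0$ unless $S=\{1,\dots,k\}$. Hence $T(\mu,\delta)$ is the smallest $|N|$ such that, for all $k\in\{2,\dots,K\}$,
\begin{equation}\label{eq:bai}
\frac{\Delta_k^2}{2(1/N_1+1/N_k)}\ge\log\frac1\delta,\qquad
\min_{x\in\R}\sum_{i\le k}N_i\frac{(\mu_i-x)^2}{2}\ge\log\frac1\delta+\ell_k ,
\end{equation}
where $\ell_k=\log(1+\log(\Delta_{k+1}/\Delta_k))$. The constraints on the left are the pairwise transportation costs that Top Two algorithms balance. Those on the right ask for evidence that the best $k$ arms are not all equal.

\paragraph{Vanishing gaps}
When $\delta$ is fixed and the instance shrinks to $F_\star$, we obtain the exact constant, including its dependence on $\delta$.

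\begin{corollary}\label{cor:farrell}
Consider a linear problem with $M=|\cZ|$ answers and $\delta<1-1/M$. For $v\in\cM$, let
\[
R(v):=\limsup_{\eps\to0}\ \sup_{\lambda\in F_\star,\ \|\lambda\|\le1}\frac{\bE_{\lambda+\eps v}[\tau_\delta]}{\eps^{-2}\log\log(1/\eps)},\qquad
R^\star(v):=\frac{2}{\dist(v,F_\star)^2}\left(1-\frac{M\delta}{M-1}\right).
\]
Every $\delta$-correct algorithm has $R(v)\ge R^\star(v)$ for all $v$. For each $\eta>0$, some $\delta$-correct algorithm has $R(v)\le(1+\eta)R^\star(v)$ for all $v$.
\end{corollary}

For BAI, top-$k$ and ranking, $F_\star$ is the line of constant vectors, so $2/\dist(\mu,F_\star)^2=8/\Delta_K^2$. Apart from the factor involving $M$, sorting all the arms therefore has the same leading cost as finding the best one. That cost is attained by giving almost all samples, in equal parts, to the best arm and the \emph{worst} arm.

\begin{table}[t]
\caption{Leading terms of upper bounds for Gaussian BAI, with $H=\sum_{k\ge2}\Delta_k^{-2}$. In the last column, $K$, $\delta$ and the ratios between gaps are fixed. The first three rows are as reported in \cite{JD23}; the first holds in probability.}
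\label{tab}
\begin{center}
\begin{tabular}{lll}
\toprule
Algorithm & $\delta\to0$ & Vanishing gaps\\
\midrule
Exp-Gap, lil'UCB \cite{KKS13,JMNB14} & $\cO(H\log(1/\delta))$ & $\cO(\sum_k\Delta_k^{-2}\log\log\Delta_k^{-1})$\\
DKM \cite{DKM19} & $T^\star(\mu)\log(1/\delta)$ & $\tilde\cO(KT^\star(\mu)^2)$\\
TTUCB, proportion $\beta$ \cite{JD23} & $T^\star_\beta(\mu)\log(1/\delta)$ & $\cO((H\log H)^\alpha)$, $\alpha>1$\\
Gap entropy \cite{AKL26,YZZ26} & $\cO(H\log(1/\delta))$ & $\cO(\Delta_2^{-2}\log\log\Delta_2^{-1})$\\
\textbf{EaF} & $(1+\eta)T^\star(\mu)\log(1/\delta)$ & $(1+\eta)\,8\Delta_K^{-2}\log\log\Delta_K^{-1}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Comparison with existing upper bounds}
Table~\ref{tab} shows both regimes. The usual stopping rule cannot attain its last entry. TTUCB stops after $n$ pulls once the pairwise $z$-statistics of the empirical best arm all reach $\sqrt{2c(n,\delta)}$. Its threshold is $\delta$-correct under any sampling rule, and $c(n,\delta)=(4+o(1))\log\log n$ at a fixed $\delta$ \cite[Lemma 2.1]{JD23}.

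\begin{proposition}\label{prop:glr}
Combine this stopping rule with any sampling rule. For every $\delta<1/2$, every BAI instance $v$ and all small enough $\eps$,
\[
\bE_{\eps v}[\tau_\delta]\ge\tfrac13(1-2\delta)\,T^\star(\eps v)\log\log(1/\eps).
\]
\end{proposition}

Since $T^\star(\mu)\ge8/\Delta_2^2$, the loss is at least of order $(\Delta_K/\Delta_2)^2$. This is unbounded even with three arms.

\subsection{Anytime sampling rules}

An \emph{anytime algorithm} is one sampling rule together with a $\delta$-correct stopping and recommendation rule for each $\delta$. A sample taken for one level cannot be taken back at a smaller one. This suggests the quantity
\[
\rho(\mu):=\inf_{N(\cdot)}\ \sup_{L\ge1}\frac{|N(L)|}{T(\mu,e^{-L})},
\]
where the infimum is over coordinatewise non-decreasing maps with $N(L)\in\cN(\mu,L)$ for all $L\ge1$.

\begin{theorem}\label{thm:anytime}
Consider a linear problem and $\eta\in(0,1)$. The constants $C$ have the same dependencies as in Theorem~\ref{thm:T}.
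\begin{enumerate}
\item[(a)] Some anytime algorithm has $\bE_\mu[\tau_\delta]\le(1+\eta)\rho(\mu)T(\mu,\delta)+C\Delta(\mu)^{-2}$ for all $\mu\in\cM$ and $\delta\le1/e$.
\item[(b)] For any anytime algorithm, with probability at least $1-\eta$ under a degenerating law, there is $\delta\le\eta$ such that $\bE_\mu[\tau_\delta]\ge(1-\eta)\rho(\mu)T(\mu,\delta)-C\Delta(\mu)^{-2}$.
\item[(c)] We always have $\rho(\mu)\le2$. For BAI with three arms, let $r<(2+\sqrt5)/4\approx1.059$ and $C'>0$. No anytime algorithm satisfies $\bE_\mu[\tau_\delta]\le r\,T(\mu,\delta)+C'\Delta(\mu)^{-2}$ for all $\mu$ and all $\delta\le1/e$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:T}(a), any $r>1$ is attainable when the sampling rule knows $\delta$. Part (c) thus separates the two classes of algorithms at first order, whatever leader, challenger, proportions and stopping rule are used.

\section{Non-asymptotic analysis}

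\subsection{Proof sketch of Theorem~\ref{thm:main}}

Fix an alternative $\lambda$. On an instance of scale $s$, a $\delta$-correct algorithm usually stops in a time window that starts near $4^s$. By Lemma~\ref{lem:com}, it does the same under $\lambda$ with probability roughly $e^{-D_{\bar N(\mu)}(\mu,\lambda)}$ or more. Windows of different scales overlap little, and the relevant answers have total probability at most $2\delta$ under $\lambda$. This gives (a).

Conversely, a run of EaF with a wrong candidate $\nu$ succeeds with probability at most $e^{-D_{N(\nu)}(\nu,\lambda)}$. In expectation, at most one wrong candidate is tried at each scale. So the error is at most the Kraft sum, with no union bound over the instances of one scale.

\subsection{Choice of the shares}

Each alternative may split $\delta$ in its own way. A threshold $c(n,\delta)$ corresponds to using one split for all of them. To obtain \eqref{eq:T}, we let $\lambda$ spend most of its budget near the scales of its own distances to the faces.

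Consider $\mu=\eps v$. Its nearby alternatives that stay away from $F_\star$ are at distance of order $\eps$ from $F_\star$. They give the scale of $\mu$ a constant share of $\delta$. Only the alternatives very close to $F_\star$ give it a share of about $\delta/\log(1/\eps)$. The iterated logarithm is therefore needed only to rule out $F_\star$.

\section{Conclusion}

A Kraft inequality describes, to first order, the sample complexities available to one algorithm at a given error level. For linear problems, it leads to a characteristic time that joins the theorems of Garivier and Kaufmann and of Farrell. It also shows that knowing $\delta$ helps the sampling rule.

These results are information-theoretic. The remainder has a large constant and iterated logarithms grow slowly, so we do not claim a practical gain over Top Two algorithms. The remainder also absorbs the effects of many arms, such as gap entropy. Making Theorem~\ref{thm:main} uniform in $K$, and extending it to problems with several correct answers, remain open.

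\appendix

\section{Outline}

Appendix~\ref{app:tech} collects notation and elementary facts. Theorems~\ref{thm:main} and~\ref{thm:eaf} are proved in Appendix~\ref{app:main}, and Theorem~\ref{thm:T} in Appendix~\ref{app:T}. Appendix~\ref{app:gaps} proves Corollary~\ref{cor:farrell} and Proposition~\ref{prop:glr}. Appendix~\ref{app:anytime} proves Theorem~\ref{thm:anytime}.

\section{Notation and technicalities}\label{app:tech}

The positive constants $c$ and $C$ may change from line to line. They depend only on the quantities allowed in the statement being proved. Except in Appendix~\ref{app:necessity}, we take $\eta\le1/8$ and prove bounds with a universal multiple of $\eta$ in place of $\eta$, which suffices. The constants $\chi$, $\gamma$ and $B$ are those of \eqref{eq:constants}.

We have $1\le2^{s(\mu)}\Delta(\mu)<2$. The margin is $1$-Lipschitz on $\cM$. Indeed, two instances either have the same set of alternatives, or both have margin at most their distance.

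Let $\theta(x)$ be the natural parameter and $V(x)$ the variance at mean $x$. Then $\theta'=1/V$, $\partial_x\KL(x,y)=\theta(x)-\theta(y)$ and $\partial_y\KL(x,y)=(y-x)/V(y)$. So on $I^2$ both partial derivatives are at most $\kappa|x-y|$ in absolute value, and
\begin{equation}\label{eq:kl}
(x-y)^2/(2\kappa)\le\KL(x,y)\le\kappa(x-y)^2/2 .
\end{equation}
In particular, for $\lambda\in\Alt(\mu)$ and $a\ge0$,
\begin{equation}\label{eq:pad}
D_{N+a\Delta(\mu)^{-2}}(\mu,\lambda)\ge D_N(\mu,\lambda)+\frac{a\|\mu-\lambda\|^2}{2\kappa\Delta(\mu)^2}\ge D_N(\mu,\lambda)+\frac a{2\kappa}.
\end{equation}
Let $\bar X_{m,i}$ be the mean of $m$ fresh samples of arm $i$. Doob's inequality for this reversed martingale gives
\begin{equation}\label{eq:doob}
\bP_\mu(\exists i,\ \exists m\ge n:\ |\bar X_{m,i}-\mu_i|\ge x)\le K\kappa/(nx^2).
\end{equation}

An allocation is \emph{balanced} if $|N|\le\chi\min_iN_i$. For $a\ge0$, any positive multiple of $N+\eta|N|/K+a$ satisfies this with $\chi/2$. If its coordinates are at least one, it is still balanced after rounding up. In particular, the values of \eqref{eq:schedule} are balanced.

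\begin{lemma}\label{lem:stable}
Let $N$ be balanced, $\mu,\lambda\in I^K$ and $r=\|\mu-\lambda\|$.
\begin{enumerate}
\item[(a)] Moving one of $\mu,\lambda$ within $I^K$ by at most $\gamma r$ changes $D_N(\mu,\lambda)$ by at most $\eta D_N(\mu,\lambda)$.
\item[(b)] If $\|x-\mu\|\le\gamma r$, then $|\sum_iN_i(\theta(\mu_i)-\theta(\lambda_i))(x_i-\mu_i)|\le\eta D_N(\mu,\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the bounds on the derivatives, both quantities are at most $2\kappa\gamma r^2|N|$. By \eqref{eq:kl}, $r^2|N|\le2\kappa\chi D_N(\mu,\lambda)$. Finally, $4\kappa^2\chi\gamma=\eta$.
\end{proof}

\begin{lemma}\label{lem:boundary}
Consider a $\delta$-correct algorithm and $\lambda\in I^K$. Let $W_\lambda=\{i^\star(\mu):\lambda\in\Alt(\mu)\}$.
\begin{enumerate}
\item[(a)] If $\lambda$ is a limit of instances with answer $z$, then $\bP_\lambda(\tau_\delta<\infty,\ \hat\imath\ne z)\le\delta$.
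\item[(b)] Under $\lambda$, each answer of $W_\lambda$ is returned with probability at most $\delta$, and $\bP_\lambda(\tau_\delta<\infty,\ \hat\imath\in W_\lambda)\le2\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The probability of $\{\tau_\delta\le n,\ \hat\imath\neq z\}$ is continuous in the means. Pass to the limit and let $n\to\infty$ to get (a). If $z'\in W_\lambda$, then (a) applies to some $z\ne z'$, because $\cZ$ is finite. This gives the first claim of (b). For the second, fix such a $z$. The answers other than $z$ have total probability at most $\delta$, and so does $z$ if it belongs to $W_\lambda$.
\end{proof}

\section{Non-asymptotic analysis}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:necessity}

Let $p=1-2\delta-\eta$, $a=\eta^2/\kappa$ and $b=\eta^2/(4\kappa K)$. Take $\mu$ with $n:=\bE_\mu[\tau_\delta]<\infty$, and write $\Delta=\Delta(\mu)$ and $s=s(\mu)$. Define
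\[
\cE_\mu:=\{\hat\imath=i^\star(\mu),\ a\Delta^{-2}<\tau_\delta\le2n/\eta\},
\]
where the lower bound on $\tau_\delta$ is omitted if $s=0$.

We first show that $\bP_\mu(\cE_\mu)\ge p$. A wrong answer has probability at most $\delta$. The event $\tau_\delta>2n/\eta$ has probability at most $\eta/2$. If $s\ge1$, there is $\lambda'\in\Alt(\mu)$ at distance $\Delta$ from $\mu$. By \eqref{eq:kl} and Pinsker's inequality, the laws of the first $\lfloor a\Delta^{-2}\rfloor$ rounds under $\mu$ and $\lambda'$ are within $\sqrt{a\kappa}/2=\eta/2$ in total variation. Lemma~\ref{lem:boundary}(b) then gives
\[
\bP_\mu(\hat\imath=i^\star(\mu),\ \tau_\delta\le a\Delta^{-2})\le\delta+\eta/2 .
\]
Adding the three terms proves the claim.

Now let $\lambda\in\Alt(\mu)$. Lemma~\ref{lem:com} and \eqref{eq:pad} yield
\[
p\,D_{N(\mu)}(\mu,\lambda)\ge p\log\frac1{\bP_\lambda(\cE_\mu)}+\left[\frac{\eta n\Delta^2}{2\kappa K}+\frac C{2\kappa}-\log2\right].
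\]
For $C\ge2\kappa\log2$ the bracket is non-negative, so dividing it by $p$ can only increase it. On $\cE_\mu$ we have $n\ge\eta\tau_\delta/2$. Therefore
\begin{equation}\label{eq:window}
e^{-D_{N(\mu)}(\mu,\lambda)}\le2e^{-C/(2\kappa)}\,\bE_\lambda\big[\mathbf 1(\tau_\delta<\infty,\ \hat\imath\in W_\lambda)\,f_s(\tau_\delta)\big],
\end{equation}
where $f_0=1$ and $f_s(t)=\mathbf 1(t4^{-s}>a/4)\exp(-bt4^{-s})$ for $s\ge1$.

The right-hand side of \eqref{eq:window} depends on $\mu$ only through $s$. For every $t$,
\[
\sum_{s\ge0}f_s(t)\le1+\sum_{j\ge0}\exp(-ab4^{j-1})=:C_0<\infty .
\]
Take the supremum over $\mu$ at each scale and sum over $s$. By Lemma~\ref{lem:boundary}(b), $\Kr(N)\le4C_0e^{-C/(2\kappa)}\delta$. This is at most $\delta$ for $C\ge2\kappa\log(4C_0)$. \qed

\subsection{Proof of Theorem~\ref{thm:eaf}}

\paragraph{Correctness}
Let $\lambda\in\cM$ be the true instance. Condition on the past at the start of a run whose candidate $\nu$ has a wrong answer. Then $\lambda\in\Alt(\nu)$ and $\|\nu-\lambda\|\ge\Delta(\nu)$.

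Let $n=n_\nu(|N_\delta(\nu)|)$, and let $\bar X$ be the means of $n_i$ fresh samples of each arm $i$. The log-likelihood ratio of $\nu$ against $\lambda$ for these samples is
\[
D_n(\nu,\lambda)+\sum_in_i(\theta(\nu_i)-\theta(\lambda_i))(\bar X_i-\nu_i).
\]
If the check at $n$ passes, Lemma~\ref{lem:stable}(b) shows that this is at least $(1-\eta)D_n(\nu,\lambda)\ge D_{N_\delta(\nu)}(\nu,\lambda)$. Hence the run stops the algorithm with probability at most $\exp(-D_{N_\delta(\nu)}(\nu,\lambda))$.

A wrong candidate of scale $s$ can be selected at stage $t$ only if $2^t\ge B4^{s-1}$ and $\|\hat\mu^t-\lambda\|\ge2^{-s-1}$. By \eqref{eq:doob}, the expected number of such stages is at most
\[
\sum_{t:\ 2^t\ge B4^{s-1}}K\kappa\,4^{s+1}2^{-t}\le32K\kappa/B\le1 .
\]
Summing over $s$ bounds the probability of error by $\Kr(N_\delta)\le\delta$.

\paragraph{Sample complexity}
Let the true instance $\mu$ lie in the domain. Write $\Delta=\Delta(\mu)$, and let $S$ be the supremum in the statement. Call a candidate \emph{good} if $\|\nu-\mu\|\le\gamma\Delta(\nu)/2$, \emph{far} if $\|\nu-\mu\|>2\gamma\Delta(\nu)$, and \emph{borderline} otherwise.

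A candidate that is not far has $\Delta/2\le\Delta(\nu)\le2\Delta$ and $\|\nu-\mu\|\le\eta\Delta$. Up to time $\tau_\delta$, its run therefore uses at most
\[
n^\star:=\frac{(1+\eta)S+4KB\Delta^{-2}}{1-\eta}+K
\]
pulls. We now treat the three types in turn.

\emph{Good runs.} At every check, each arm has at least $B\Delta(\nu)^{-2}$ samples. By \eqref{eq:doob}, the probability that a good run is ever abandoned is at most $4K\kappa/(\gamma^2B)\le\eta$. So the expected number of good runs is at most $1/(1-\eta)$.

\emph{Borderline runs.} Such a run requires $2^t\ge B/(4\Delta^2)$ and $\|\hat\mu^t-\mu\|\ge\gamma\Delta/8$. By \eqref{eq:doob}, their expected number is at most $512K\kappa/(\gamma^2B)=\eta$.

\emph{Far runs.} Let $x=\gamma\Delta(\nu)$, and take an arm $i$ with $|\nu_i-\mu_i|>2x$. A check made with $m$ samples of arm $i$ passes only if their mean deviates from $\mu_i$ by more than $x$ towards $\nu_i$. By the Chernoff bound and \eqref{eq:kl}, this has probability at most $e^{-mx^2/(2\kappa)}$. Every count $m\ge n_\nu(0)_i$ is checked before it is exceeded. So arm $i$ is pulled at most $C\Delta(\nu)^{-2}\le C2^t$ times in expectation. The schedule is balanced, hence the whole run has expected length at most $C2^t$.

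It remains to bound the expected sum of $2^t$ over the stages reached, which controls both the far runs and the pulls used for the estimates $\hat\mu^t$. Let $2^t\ge4B\Delta^{-2}$. By \eqref{eq:doob}, with probability at least $1-\eta$,
\[
\|\hat\mu^t-\mu\|\le\gamma\sqrt{B2^{-t}}/8 .
\]
On this event, all points of $\cQ$ close enough to $\mu$ are eligible. Moreover, every eligible point is good, because its margin is at least $\sqrt{B2^{-t}}$. Such a stage is thus the last one with conditional probability at least $1-2\eta\ge3/4$. The expected sum is therefore at most $C\Delta^{-2}$. Altogether,
\[
\bE_\mu[\tau_\delta]\le\left(\eta+\frac1{1-\eta}\right)n^\star+C\Delta^{-2}\le(1+6\eta)S+C\Delta^{-2}. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:main}(b)}

We remove the local supremum by regularizing the design. Let
\[
\tilde N(\mu):=\left\lceil\frac{N(\mu)+\eta|N(\mu)|/K+B\Delta(\mu)^{-2}}{1-\eta}\right\rceil .
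\]
For $\nu$ in the domain, let $\nu'$ minimize the integer $|\tilde N(\nu')|$ among the points of the domain with $\|\nu-\nu'\|\le\gamma\Delta(\nu')$. Set $N'(\nu):=\tilde N(\nu')$.

The instances $\nu$ and $\nu'$ have the same answer, and their scales differ by at most one. For $\lambda\in\Alt(\nu)$, Lemma~\ref{lem:stable}(a) and \eqref{eq:pad} give
\[
D_{N'(\nu)}(\nu,\lambda)\ge(1-\eta)D_{\tilde N(\nu')}(\nu',\lambda)\ge D_{N(\nu')}(\nu',\lambda)+B/(2\kappa).
\]
Hence $\Kr(N')\le3e^{-B/(2\kappa)}\Kr(N)\le\delta$. By construction, $|N'(\nu)|\le|\tilde N(\mu)|$ whenever $\|\nu-\mu\|\le\gamma\Delta(\mu)$. We conclude by applying Theorem~\ref{thm:eaf} to the single design $N'$, with $\gamma$ in place of $\eta$. \qed

\section{Characteristic times}\label{app:T}

In a linear problem, $\Alt(\mu)$ is the union of the cells $P_z$ with $z\ne i^\star(\mu)$. It contains every face, and the segment from $\mu$ to any of its points meets a face. Therefore
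\begin{equation}\label{eq:faces}
\Delta(\mu)=\min_{F\in\cF}d_F(\mu),\qquad D_N(\mu,\Alt(\mu))=\min_{F\in\cF}D_N(\mu,F).
\end{equation}
We write $N^+:=(1+3\eta)(N+\eta|N|/K)$. This allocation is balanced, and it is non-decreasing in $N$.

\subsection{Upper bound}

\begin{lemma}\label{lem:kraft}
There is $A=A(K,|\cZ|,\eta)$ with the following property. If $L>0$ and $N(\mu)\in\cN(\mu,L)$ for all $\mu\in\cM$, then the design $N(\mu)^++A\Delta(\mu)^{-2}$ has Kraft sum at most $e^{-L}$.
\end{lemma}
\begin{proof}
Fix $\lambda$. For $s\ge0$, let
\[
q_s:=1+\min\big\{|\log(2^sd_G(\lambda))| : G\in\cF\cup\{\emptyset\},\ d_G(\lambda)>0\big\}.
\]
Then $\sum_sq_s^{-1-\eta}\le C$, uniformly in $\lambda$. Take $\mu$ of scale $s$ with $\lambda\in\Alt(\mu)$. Write $\Delta=\Delta(\mu)$, $r=\|\mu-\lambda\|$, $R=r/\Delta\ge1$ and $D=D_{N(\mu)^+}(\mu,\lambda)$. We claim that
\begin{equation}\label{eq:claim}
D\ge(1+\eta)(L+\log q_s-CR).
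\end{equation}
By \eqref{eq:faces}, $D\ge(1+\eta)L$. So the claim holds whenever $\log q_s\le CR$.

If $r\ge1/2$, the choice $G=\emptyset$ gives $q_s\le1+\log(4R)$, and we are done. Otherwise, let $F$ be minimal for inclusion among the faces with $d_F(\mu)\le2r$. Such a face exists by \eqref{eq:faces}. By minimality, $d_F^-(\mu)>2r$.

\textbf{Case 1:} $d_F(\lambda)\ge\gamma\Delta$. Since also $d_F(\lambda)\le3r$, we have $2^sd_F(\lambda)\in[\gamma,6R]$. Hence $\log q_s\le CR$.

\textbf{Case 2:} $d_F(\lambda)<\gamma\Delta$. Some point of $F$ is then within $\gamma r$ of $\lambda$. By Lemma~\ref{lem:stable}(a),
\[
D\ge\frac{1+3\eta}{1+\eta}\,(L+\ell_F(\mu))\ge(1+\eta)(L+\ell_F(\mu)).
\]
Let $G$ attain $d_F^-(\mu)$. As $d_G(\mu)>2r$, we have $r\le d_G(\lambda)\le\frac32d_G(\mu)$. Using $d_F(\mu)\le2r$, we obtain
\[
1\le2^sd_G(\lambda)\le3d_F^-(\mu)/\Delta\le6R\,d_F^-(\mu)/d_F(\mu).
\]
Thus $\log q_s\le\ell_F(\mu)+\log(6R)$, which proves \eqref{eq:claim}.

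By \eqref{eq:pad}, adding $A\Delta^{-2}$ to the allocation adds at least $AR^2/2$ to $D$. For $A$ large, the total is at least $L+(1+\eta)\log q_s+A/4$. The Kraft sum is then at most $Ce^{-L-A/4}\le e^{-L}$.
\end{proof}

Theorem~\ref{thm:T}(a) follows from Lemma~\ref{lem:kraft}, applied to minimizers of \eqref{eq:T}, and from Theorem~\ref{thm:main}(b).

\subsection{Lower bound}

We first locate a random instance relative to the faces. The notation $\asymp$ hides constants that do not depend on $(m_j)$.

\begin{lemma}\label{lem:geometry}
Let $\mu$ be as in \eqref{eq:law}. For $G\in\cF$, let $j(G)$ be the smallest $j$ with $F_j\not\subseteq G$. Then $d_G(\mu)\asymp\sigma_{j(G)}$. Consequently $\Delta(\mu)\asymp\sigma_J$, $\ell_{F_j}(\mu)\le\log m_{j+1}+C$ for $j<J$, and $\ell_G(\mu)\le C$ for all other faces.
\end{lemma}
\begin{proof}
Let $j=j(G)$. If $j=0$, then $d_G(\mu)\le1=\sigma_0$. Otherwise $\sum_{i<j}\sigma_iv_i\in F_{j-1}\subseteq G$, so $d_G(\mu)\le C\sigma_j$.

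For the reverse inequality, write $F_J=P_{z^\star}$ and $G=F_S$, and let $\varphi(\lambda)=\sum_{z\in S}\langle z^\star-z,\lambda\rangle$. This linear form is non-positive on $G$. On $F_J$ it is non-negative and vanishes only at points of $G$. Since $F_j\not\subseteq G$, it is positive on the relative interior of $F_j$, hence at least $c$ on $U_j$. So $\varphi(\mu)\ge c\sigma_j$, and $d_G(\mu)\ge c\sigma_j$.

If $j(G)=0$, then $d_G\asymp1$. If $j(G)=j+1$ and $G\ne F_j$, then $G\supsetneq F_j$ and $d_G^-\le d_{F_j}\asymp d_G$. In both cases $\ell_G\le C$. Finally, $d_{F_j}^-\le C\sigma_j$ and $d_{F_j}\asymp\sigma_{j+1}$, so $\ell_{F_j}\le\log(C+2m_{j+1})$.
\end{proof}

\begin{lemma}\label{lem:typical}
For every $\zeta>0$ there is $A$, independent of $L$ and $(m_j)$, with the following property. Let $N$ be a Borel design with balanced non-zero values and $\Kr(N)\le e^{-L}$, where $L>0$. With probability at least $1-\zeta e^{-\eta L/2}$ under a degenerating law, either $\mu$ is outside the domain of $N$ or
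\[
(1+\eta)^2N(\mu)+A\Delta(\mu)^{-2}\in\cN(\mu,L).
\]
\end{lemma}
\begin{proof}
A single term of the Kraft sum gives $D_{N(\mu)}(\mu,G)\ge L$ for all faces $G$. By \eqref{eq:pad} and Lemma~\ref{lem:geometry}, taking $A$ large handles every face except the $F_j$ with $m_{j+1}\ge m_0$, where $m_0$ is a constant chosen below. Fix such a $j$. Write $F=F_j$, $m=m_{j+1}$ and
\[
y:=(L+\log m-\Lambda)/(1+\eta)^2 ,
\]
with $\Lambda$ a large constant. If $D_{N(\mu)}(\mu,F)\ge y$, the constraint of $F$ holds for $A\ge2(\Lambda+C)$. We bound the probability that $D_{N(\mu)}(\mu,F)<y$.

Condition on all variables except $v=v_j$ and $u=u_{j+1}$. With $\sigma=\sigma_j$, we can write
\[
\mu=\lambda_0+\sigma v+\sigma e^{-u}w ,
\]
where $\lambda_0\in F$ and $w$ are fixed, and $\|w\|\le C$.

\emph{Reduction to finitely many shifts.} Let $\lambda^\star$ minimize $D_{N(\mu)}(\mu,\cdot)$ on $F$. Comparing with the point $\lambda_0+\sigma v\in F$ and using balance, we get $\|\mu-\lambda^\star\|\le C\sigma e^{-u}$. Lemma~\ref{lem:geometry} gives $\|\mu-\lambda^\star\|\ge c\sigma e^{-u}$. Hence $\lambda^\star=\lambda_0+\sigma(v+e^{-u}\xi^\star)$ with $\xi^\star\in\operatorname{span}F$ and $\|\xi^\star\|\le C$. By Lemma~\ref{lem:stable}(a), there is a finite net $\Xi\subset\operatorname{span}F$, depending only on the allowed constants, such that $D_{N(\mu)}(\mu,F)<y$ implies
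\begin{equation}\label{eq:net}
D_{N(\mu)}(\mu,\lambda_0+\sigma v')\le(1+\eta)y,\qquad v':=v+e^{-u}\xi ,
\end{equation}
for some $\xi\in\Xi$. Choose $m_0$ so that, for $u\ge m_0$, the point $v'$ always lies in a fixed ball $U'$ of $\operatorname{span}F$ with $U_j\subseteq U'\subseteq F$.

\emph{Counting scales.} Fix $\xi$. The map $(v,u)\mapsto(v',u)$ preserves Lebesgue measure. Once $v'\in U'$ is fixed, $\lambda_0+\sigma v'$ is a fixed point of $F$, and it is an alternative to every instance. Since $\Kr(N)\le e^{-L}$, the instances that satisfy \eqref{eq:net} occupy at most $e^{-L+(1+\eta)y}$ scales. Since $\Delta(\mu)\asymp\sigma_J$, each scale corresponds to a set of values of $u$ of measure at most $C$.

By Fubini's theorem and a union bound over $\Xi$, the probability we want is at most
\[
\frac Cm\,e^{-L+(1+\eta)y}\le Ce^{-(\eta L+\Lambda)/2}.
\]
Sum over $j$ and take $\Lambda$ large.
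\end{proof}

\paragraph{Proof of Theorem~\ref{thm:T}(b)}
We may assume $2\delta+\eta<1$. The design $N$ of Theorem~\ref{thm:main}(a) is balanced. It is Borel, because expected counts are increasing limits of continuous functions of $\mu$. Apply Lemma~\ref{lem:typical} with $\zeta=\eta$. With probability at least $1-\eta$, either $\bE_\mu[\tau_\delta]=\infty$ or
\[
T(\mu,\delta)\le\frac{(1+\eta)^3\,\bE_\mu[\tau_\delta]+C\Delta(\mu)^{-2}}{1-2\delta-\eta}.
\]
Rearranging gives the claim, with $4\eta$ in place of $\eta$. \qed

\section{Vanishing gaps}\label{app:gaps}

The origin belongs to every cell. Summing Lemma~\ref{lem:boundary}(a) over the $M$ answers shows that any $\delta$-correct algorithm has $\bP_0(\tau_\delta<\infty)\le\pi:=M\delta/(M-1)$. By Pinsker's inequality, for all $a>0$,
\begin{equation}\label{eq:early}
\bP_{\eps v}(\tau_\delta\le a\eps^{-2})\le\pi+\sqrt a\,\|v\|/2 .
\end{equation}

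\subsection{Proof of Corollary~\ref{cor:farrell}}

\paragraph{Lower bound}
Because of the supremum over $\lambda$, we may translate $v$ by an element of $F_\star$ so that $\|v\|=\dist(v,F_\star)$, and consider only the instances $\eps v$. Let $R'>R(v)$. For all large $u$ and $\eps=e^{-u}$, we have $\bE_{\eps v}[\tau_\delta]\le R'\eps^{-2}\log u$.

Fix $p\in(0,1-\pi)$ and set $\cE_u:=\{a<e^{-2u}\tau_\delta\le(\log u)^2\}$. For $a$ small and $u$ large, \eqref{eq:early} and Markov's inequality give $\bP_{\eps v}(\cE_u)\ge p$. Also, $D_{\bar N(\eps v)}(\eps v,0)\le R'\|v\|^2(\log u)/2$. Lemma~\ref{lem:com} therefore gives
\[
\bP_0(\cE_u)\ge2^{-1/p}\,u^{-R'\|v\|^2/(2p)} .
\]
Sum over the integers $u\in[m,2m]$. A given value of $\tau_\delta$ belongs to $\cO(\log\log m)$ of these events. So $m^{1-R'\|v\|^2/(2p)}=\cO(\log\log m)$, which forces $R'\ge2p/\|v\|^2$. Let $p\uparrow1-\pi$ and $R'\downarrow R(v)$.

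\paragraph{Upper bound}
Every face is a cone that is invariant under translation by $F_\star$. For $\mu=\lambda+\eps v$ and $\eps$ small, all the distances $d_F(\mu)$ are thus proportional to $\eps$. It follows that $\ell_{F_\star}(\mu)=\log\log(1/\eps)+o(1)$, while $\ell_F(\mu)=\cO(1)$ for the other faces. By the minimax theorem,
\[
\max_{|N|=1}D_N(v,F_\star)=\min_{\lambda'\in F_\star}\|v-\lambda'\|^2/2=\dist(v,F_\star)^2/2 .
\]
Scale a maximizer so that it satisfies the constraint of $F_\star$, and add $\cO(\eps^{-2})$ to each arm for the other constraints. For any fixed $\delta'$, this gives
\[
T(\mu,\delta')\le2\dist(v,F_\star)^{-2}\eps^{-2}\log\log(1/\eps)+\cO(\eps^{-2}).
\]
Now take $\delta'<\delta$. With probability $(\delta-\delta')M/(M-1)$, return a uniformly random answer at once. Otherwise, run the algorithm of Theorem~\ref{thm:T}(a) at level $\delta'$. The error is at most $\delta$, and taking $\delta'$ small proves the claim. \qed

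\subsection{Proof of Proposition~\ref{prop:glr}}

By \eqref{eq:early} with $a=\eps$, we have $\tau_\delta>1/\eps$ with probability at least $1-2\delta-o(1)$.

Let $S_{m,i}$ be the sum of the first $m$ centered rewards of arm $i$. The law of these sums does not depend on $\eps$. By the law of the iterated logarithm, almost surely,
\[
\max_i\max_{m\le n}|S_{m,i}|/\sqrt m\le(\sqrt2+o(1))\sqrt{\log\log n}.
\]
By the Cauchy-Schwarz inequality, the noise in any pairwise statistic after $n$ pulls is then at most $(2+o(1))\sqrt{\log\log n}$. By definition of $T^\star$, one of the statistics of the empirical best arm has noiseless value at most $\sqrt{2n/T^\star(\eps v)}$. The threshold is $(\sqrt8+o(1))\sqrt{\log\log n}$.

Outside an event of probability $o(1)$, stopping at $n>1/\eps$ therefore requires
\[
n\ge(2-\sqrt2-o(1))^2\,T^\star(\eps v)\log\log(1/\eps).
\]
We conclude since $(2-\sqrt2)^2>1/3$. \qed

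\section{Anytime sampling rules}\label{app:anytime}

Let $N^\star$ attain $T^\star(\mu)$. By \eqref{eq:faces} and the superadditivity of $N\mapsto D_N(\mu,F)$,
\begin{equation}\label{eq:shift}
N\in\cN(\mu,L)\ \implies\ N+L'N^\star\in\cN(\mu,L+L')\qquad\text{for all }L'\ge0.
\end{equation}
Let $N^0$ have the smallest total in $\cN(\mu,0)$. The path $N^0+LN^\star$ is feasible and non-decreasing, and each of its two terms has total at most $T(\mu,e^{-L})$. Hence $\rho(\mu)\le2$. Note also that $T^\star(\mu)\le2K\Delta(\mu)^{-2}$, by \eqref{eq:pad}.

\paragraph{Proof of Theorem~\ref{thm:anytime}(a)}
We first show that $T$ and $\rho$ vary slowly. Let $\|\nu-\mu\|\le\gamma\Delta(\mu)$ and $L\ge1$. Each ratio $d_G(\nu)/d_G(\mu)$ lies in $[1-\gamma,1+\gamma]$, so $\ell_F(\nu)\le\ell_F(\mu)+\eta L$. For $N\in\cN(\mu,L)$, Lemma~\ref{lem:stable}(a) gives
\[
D_{N^+}(\nu,F)\ge(1-\eta)(1+3\eta)(L+\ell_F(\mu))\ge L+\ell_F(\nu).
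\]
Thus the monotone map $N\mapsto N^+$ sends $\cN(\mu,L)$ into $\cN(\nu,L)$. If $\|\nu-\mu\|\le\gamma\Delta(\mu)/2$, the same holds with $\mu$ and $\nu$ exchanged. Then $T(\nu,e^{-L})$ and $\rho(\nu)$ are within a factor $1+\cO(\eta)$ of their values at $\mu$.

For each instance, choose a feasible non-decreasing path with ratio at most $(1+\eta)\rho$. Lemma~\ref{lem:kraft} turns these paths into a nested family with $\Kr(N_\delta)\le\delta$ for all $\delta\le1/e$. Apply Theorem~\ref{thm:eaf} with $\gamma/2$ in place of $\eta$. For $\delta>1/e$, use the stopping rule of level $1/e$. \qed

\paragraph{Proof of Theorem~\ref{thm:anytime}(b)}
Let $L_0=\lceil\log(1/\eta)\rceil$. For each integer $L\ge L_0$, stop at the earliest of the times $\tau_{e^{-j}}$ with integer $j>L$, and give the corresponding recommendation. This rule is $e^{-L}$-correct, since $\sum_{j>L}e^{-j}\le e^{-L}$. Its expected counts $\bar N_L(\mu)$ are non-decreasing in $L$. If one of them is infinite at $\mu$, the conclusion holds at $\mu$.

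Apply Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:typical} to each of these rules, with $\zeta$ such that $\sum_L\zeta e^{-\eta L/2}\le\eta$. Outside an event of probability $\eta$, any instance with finite counts satisfies, for all integers $L\ge L_0$,
\[
N_L:=\frac{(1+\eta)^2}{1-3\eta}\big(\bar N_L(\mu)+\eta|\bar N_L(\mu)|/K\big)+C\Delta(\mu)^{-2}\in\cN(\mu,L).
\]
For real $L\ge1$, let $L'=\max\{L_0,\lceil L\rceil\}$. The map $L\mapsto N_{L'}$ is feasible and non-decreasing. By definition of $\rho$, some $L$ has $|N_{L'}|\ge(1-\eta)\rho(\mu)T(\mu,e^{-L})$.

Take $\delta=e^{-L'-1}\le\eta$. Then $\bE_\mu[\tau_\delta]\ge|\bar N_{L'}(\mu)|$. By \eqref{eq:shift}, $T(\mu,\delta)\le T(\mu,e^{-L})+C\Delta(\mu)^{-2}$. Since $\rho(\mu)\le2$, the claim follows. \qed

\paragraph{Proof of Theorem~\ref{thm:anytime}(c)}
Consider three arms with $\Delta_2=g\eps$ and $\Delta_3=\eps$. We let $\eps\to0$ and then $g\to0$. The first limit is uniform for $g$ in compact subsets of $(0,1)$. In \eqref{eq:bai}, $\ell_3\to\infty$ while $\ell_2$ does not depend on $\eps$. We measure allocations in units of $\ell_3/\eps^2$.

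Take feasible non-decreasing paths whose ratios converge to a limit point $\rho_\infty$ of $\rho(\mu)$. The allocations below are bounded in our units, so we may pass to convergent subsequences.

At $L=1$, the allocation $(4,0,4)$ is feasible up to $o(1)$. Let $n$ be the limiting total of the path at $L=1$, and $b$ its limiting third coordinate. Then $n\le8\rho_\infty$. The constraint on all three arms becomes $b(n-b)/n\ge2$. Hence $b>2$ and
\begin{equation}\label{eq:first}
\rho_\infty\ge\frac{b^2}{8(b-2)} .
\end{equation}

Now let $x=6+2\sqrt5$ and $L=xg^2\ell_3/8$. The allocation $(x/2,\ x/2,\ 2x/(x-2))$ is feasible up to a factor $1+o(1)$, and its total is $x^2/(x-2)$. On the path, the pairwise constraint of arm $2$ forces $N_1+N_2\ge x$, and monotonicity forces $N_3\ge b-o(1)$. Hence
\begin{equation}\label{eq:second}
\rho_\infty\ge\frac{(x+b)(x-2)}{x^2}.
\end{equation}
The bound \eqref{eq:first} decreases on $(2,4]$, and \eqref{eq:second} increases in $b$. Both equal $(2+\sqrt5)/4$ at $b=1+\sqrt5$. So $\rho_\infty\ge(2+\sqrt5)/4$.

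Finally, let $r<r'<(2+\sqrt5)/4$. Take the degenerating law with $J=1$, $F_0=F_\star$ and $U_1$ a small ball around $(0,-g,-1)$. For $g$ small and $m_1$ large, $\rho(\mu)\ge r'$ on its support. As $m_1\to\infty$, we have $T(\mu,\delta)\Delta(\mu)^2\to\infty$ on the support, uniformly in $\delta$. Part (b), with $\eta\le1/e$ such that $(1-\eta)r'>r$, then contradicts any bound of the form $r\,T(\mu,\delta)+C'\Delta(\mu)^{-2}$. \qed

\end{document}
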